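# Strong semicircular limits on the free Poisson chaos: counterexamples and a sharp threshold

Claude

*Autonomous unpublished manuscript*

*Abstract:* For vectors of multiple free Poisson integrals with tamed kernels and converging covariances, Bourguin (2015) proved that component-wise semicircular convergence implies joint convergence in distribution. On the Wigner chaos this principle extends to strong convergence, that is, to the operator norms of all polynomials. We show that it does not on the free Poisson chaos. For every dimension $d\ge2$, every choice of orders not all equal to one, and every $D$, we construct a tamed sequence for which all moments converge and all polynomials of degree at most $D$ have the right limiting norm, while some polynomial of higher degree does not. For equal orders, under the fourth moment condition, we find the exact criterion for strong convergence in terms of Pisier's $OH$ norm. For equal orders $n\ge3$, we also bound the exponential rate at which the excess norm can grow with the degree. The worst rate is $\sqrt d$ if the components converge strongly. If norms converge up to degree $D$, it decreases as $D\to\infty$ to $(1+O(d^{-1/2}))\,d^{1/4}/\sqrt2$.

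## 1. Introduction and background

Let $\hat N$ be a compensated free Poisson process on $\mathbb R_+$, living in a tracial $W^*$-probability space $(\mathscr A,\varphi)$. Write $I_n(f)$ for the multiple integral of order $n\ge1$ of a kernel $f$ with respect to $\hat N$. All kernels in this note are bounded with bounded support, so that $I_n(f)$ is a bounded operator. Fix orders $n_1,\dots,n_d\geq 1$ and consider a sequence $\mathbf F=\{F_k:k\ge1\}$ of vectors
$$F_k=\big(F_k^{(1)},\dots,F_k^{(d)}\big),\qquad F_k^{(i)}=I_{n_i}\big(f_k^{(i)}\big),$$
with mirror-symmetric kernels. Throughout, $s=(s_1,\dots,s_d)$ is a semicircular family with identity covariance.

The fourth moment theorem of Nualart and Peccati [21] and its vector form, due to Peccati and Tudor [22], were carried over to the Wigner chaos in [17] and [20]. On the free Poisson chaos, the scalar theorem is due to Bourguin and Peccati [6]. With our normalization, the vector form reads as follows.

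**Theorem 1.1** (Bourguin [5], 2015). *Suppose that each sequence $\{f_k^{(i)}\}$ is tamed (see Definition 2.1) and that*
$$\varphi\big(F_k^{(i)}F_k^{(j)}\big)\to\delta_{ij},\qquad 1\le i,j\le d.\tag{1.1}$$
*The following are equivalent as $k\to\infty$.*

*(i) $F_k$ converges in distribution to $s$, meaning that all joint moments converge.*

*(ii) Each $F_k^{(i)}$ converges in distribution to $s_i$.*

*(iii) $\varphi\big((F_k^{(i)})^4\big)\to2$ for each $i$.*

We call $\mathbf F$ a *fourth moment sequence* if it satisfies (1.1) and (iii), whether or not it is tamed.

One says that $F_k$ converges *strongly* to $s$ if it converges in distribution and
$$\|P(F_k)\|\to\|P(s)\|\tag{1.2}$$
for every complex polynomial $P$ in $d$ non-commuting variables (see [16, 26]). If (1.2) holds whenever $\deg P\le D$, we say that *norms converge up to degree $D$*.

On the Wigner chaos, strong convergence comes for free. One applies the inequality $\|I_n^S(f)\|\le(n+1)\|f\|_2$ for Wigner integrals [4] to the chaos expansion of $(P^*P)^r$, and lets $k$ and then $r$ tend to infinity (compare [8]). It is therefore natural to ask whether the implication (ii) ⇒ (i) survives on the free Poisson chaos when both convergences are strong. It does not, and unless all the orders equal one, no test of bounded degree repairs it.

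**Theorem 1.2.** *Let $d\ge2$ and $D\ge1$, and let $n_1,\dots,n_d$ be positive integers, not all equal to one. There is a tamed fourth moment sequence with these orders that has the following properties.*

*(i) Norms converge up to degree $D$. For every self-adjoint $P$ of degree at most $D$, the spectrum of $P(F_k)$ converges to that of $P(s)$ in the Hausdorff distance. In particular, every component converges strongly.*

*(ii) For some polynomial $P$, one has $\lim_k\|P(F_k)\|>\|P(s)\|$.*

When the orders are equal, the obstruction can be identified exactly. Both $I_n(f)$ and $I_n^S(f)$ act on the full Fock space, and we set
$$B(f)=I_n(f)-I_n^S(f),\qquad B_k=\big(B(f_k^{(1)}),\dots,B(f_k^{(d)})\big).$$
Thus $B(f)$ is the sum of the star contractions with $f$. For a tuple $T=(T_1,\dots,T_d)$ of bounded self-adjoint operators, Pisier's operator Hilbert space norm [25] is
$$\|T\|_{OH}=\Big\|\sum_iT_i\otimes\overline{T_i}\Big\|^{1/2}.$$
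Let $\rho_M(T)$ be the supremum of the $OH$ norms of the compressions of $T$ to subspaces of dimension at most $M$. Put
$$\rho(\mathbf F)=\sup_{M\ge1}\ \limsup_{k\to\infty}\rho_M(B_k),\qquad
\Theta_m(\mathbf F)=\sup_{P\ne0,\ \deg P\le m}\ \limsup_{k\to\infty}\frac{\|P(F_k)\|}{\|P(s)\|}.$$

**Theorem 1.3.** *Let $d\ge1$, and let $\mathbf F$ be a fourth moment sequence with $n_1=\dots=n_d$, not necessarily tamed. Then $\Theta_m(\mathbf F)\le\max\{1,\rho(\mathbf F)\}^m$ for every $m\ge1$, and*
$$\Theta(\mathbf F):=\lim_{m\to\infty}\Theta_m(\mathbf F)^{1/m}=\max\{1,\rho(\mathbf F)\}.$$
*Moreover, $F_k$ converges strongly to $s$ if and only if $\rho(\mathbf F)\le1$. For $d=1$, this condition reads $\limsup_k\|B(f_k)\|\le1$.*

This settles the case left out of Theorem 1.2.

**Corollary 1.4.** *Let $d\ge2$ and $n_1=\dots=n_d=1$. A fourth moment sequence converges strongly if and only if all real linear combinations of its components do. There is a tamed fourth moment sequence whose components converge strongly and for which $\|F_k^{(1)}+\dots+F_k^{(d)}\|\to d+1>2\sqrt d$.*

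Our last result measures how much is gained by testing polynomials of higher and higher degree.

**Theorem 1.5.** *Let $d\ge2$, and consider fourth moment sequences with $n_1=\dots=n_d=n$, where $n\ge3$ is fixed.*

*(i) If every component converges strongly, then $\Theta(\mathbf F)\le\sqrt d$. Equality holds for a tamed sequence all of whose real linear combinations converge strongly.*

*(ii) Let $\theta_D$ be the supremum of $\Theta(\mathbf F)$ over the sequences whose norms converge up to degree $D$. Then*
$$\frac{d}{2\sqrt{d-1}}\ \le\ \lim_{D\to\infty}\theta_D^2\ \le\ \frac{1+\sqrt d}{2}.$$
*The same bounds hold if only tamed sequences are allowed.*

**Remark 1.1.** Both bounds in (ii) equal $\sqrt d/2+O(1)$. For $d\ge3$ the lower bound exceeds one, so the rate of failure does not fade as $D$ grows. We do not determine the exact limit for fixed $d$, and we give no formula for $\Theta$ when the orders differ.

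**Remark 1.2.** Later work on these chaoses includes multidimensional free Poisson limits [14] and Wasserstein bounds on the Wigner chaos [9, 10]. We know of no earlier study of strong convergence on the free Poisson chaos of general order. The closest results concern free sums and random matrices. Supports converge in the free central limit theorem for uniformly small summands [3]. For $d=1$, our threshold is the analogue of the Baik–Ben Arous–Péché transition [1, 23]. The outliers of a *given* polynomial in a spiked matrix model are located in [2]. Theorem 1.3 decides the question for all polynomials at once, and Theorem 1.2 shows that polynomials of bounded degree cannot decide it.

Several ideas in the proofs are borrowed. Proposition 4.2 extends the Haagerup–Bożejko inequality [15, 7] and uses the power trick of [12]. The constant $d/(2\sqrt{d-1})$ comes from Pisier's comparison of finite-dimensional and free unitaries in his work on exactness [24]. Proposition 4.3 is an argument of Alon–Boppana type [19].

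Section 2 sets up the objects we need. Section 3 derives the results above from five propositions, which are proved in Section 4.

## 2. Relevant elements of free probability

### 2.1. Free Poisson integrals on the Fock space

We refer to [6, Section 3] for the construction of $I_n(f)$, its isometry property and the product formula. The adjoint of a kernel is $f^*(t_1,\dots,t_n)=\overline{f(t_n,\dots,t_1)}$, and $f$ is *mirror-symmetric* if $f=f^*$.

**Definition 2.1** ([5, 6])**.** Let $q\ge2$. Consider a partition $\pi$ of the variables of $|f_k|^{\otimes q}$ with no singleton and with no block containing two variables of the same factor. Its partition integral is obtained by identifying the variables in each block and integrating. The sequence of kernels $\{f_k\}$ is *tamed* if, for all such $q$ and $\pi$, this integral is bounded in $k$.

Let $\mathcal F=\bigoplus_{m\ge0}L^2(\mathbb R_+^m)$, with vacuum vector $\Omega$, and let $\ell(f)g=f\otimes g$. The map $I_m(g)\mapsto g$ identifies the $L^2$ space generated by $\hat N$ with $\mathcal F$. Since $\varphi$ is faithful, norms and spectra can be computed from the action by left multiplication on $\mathcal F$.

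Write $\bar z$ for the string of variables $z$ in reverse order. For $f$ of order $n$ and $x\in\mathbb R_+^{n-p}$, the arc and star contractions define operators
$$A_p(f)g\,(x,y)=\int_{\mathbb R_+^p}f(x,z)g(\bar z,y)\,dz,\qquad
B_p(f)g\,(x,t,y)=\int_{\mathbb R_+^{p-1}}f(x,t,z)g(\bar z,t,y)\,dz.$$
Both vanish on tensors of order less than $p$. The product formula says that
$$I_n(f)=\ell(f)+\ell(f^*)^*+\sum_{p=1}^{n-1}A_p(f)+B(f),\qquad B(f)=\sum_{p=1}^nB_p(f).\tag{2.1}$$
Omitting $B(f)$ gives the Wigner integral. Hence $B(f)$ is self-adjoint when $f=f^*$. Note also that $B(f)\Omega=0$.

Let $f_{[p]}$ and $f_{[p,t]}$ be the integral operators with kernels $f(x,z)$ and $f(x,t,z)$, the variables being split as above. The definitions give
$$\|A_p(f)\|\le\|f_{[p]}\|\le\|f\|_2,\qquad \|B_p(f)\|\le\operatorname*{ess\,sup}_t\|f_{[p,t]}\|.\tag{2.2}$$

Now let $f$ and $g$ be mirror-symmetric of order $n$. Up to reversing $y$, the functions $A_p(f)g$ and $B_p(f)g(\cdot,t,\cdot)$ are the kernels of $f_{[p]}g_{[p]}^*$ and $f_{[p,t]}g_{[p,t]}^*$. Expanding $\varphi(I_n(f)^4)=\|I_n(f)f\|^2$ gives the fourth moment identity of [6], written here with Schatten norms:
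$$\kappa(f):=\varphi\big(I_n(f)^4\big)-2\|f\|_2^4=\sum_{p=1}^{n-1}\|f_{[p]}\|_{S_4}^4+\sum_{p=1}^n\int_{\mathbb R_+}\|f_{[p,t]}\|_{S_4}^4\,dt .$$
Furthermore, $B_p(f)\ell(g)=\ell(B_p(f)g)$ and
$$\|B_p(f)g\|_2^2\le\int\|f_{[p,t]}\|_{S_4}^2\|g_{[p,t]}\|_{S_4}^2\,dt.$$
Using the Cauchy–Schwarz inequality as in [5], we obtain
$$\|A_p(f)\|\le\kappa(f)^{1/4}\quad(1\le p\le n-1),\qquad \|B(f)\ell(g)\|\le n\,\kappa(f)^{1/4}\kappa(g)^{1/4}.\tag{2.3}$$

### 2.2. Tuples and spiked semicircular families

A *tuple* is a $d$-tuple $T$ of bounded self-adjoint operators on a Hilbert space $K$. For a word $w=i_1\cdots i_m$ in the letters $1,\dots,d$, write $|w|=m$ and $T_w=T_{i_1}\cdots T_{i_m}$. The empty product is $1$.

The map $\Phi_T(Y)=\sum_iT_iYT_i$ is self-adjoint on the Hilbert–Schmidt class $S_2(K)$, and $\|T\|_{OH}^2=\|\Phi_T\|$. If $\Pi_V$ is the projection onto a subspace $V$, put $T_i^V=\Pi_VT_i\Pi_V$. Then $\Phi_{T^V}$ is the compression of $\Phi_T$ to $\Pi_VS_2(K)\Pi_V$, and $\rho_M(T)=\sup_{\dim V\le M}\|T^V\|_{OH}$. We have
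$$\sup_{a\in\mathbb R^d,\ |a|=1}\Big\|\sum_ia_iT_i\Big\|=\rho_1(T)\le\rho_M(T)\le\|T\|_{OH}\le\Big\|\sum_iT_i^2\Big\|^{1/2},\tag{2.4}$$
where $|a|$ is the Euclidean norm. The last inequality is Cauchy–Schwarz applied to $\langle\Phi_TY,Y\rangle=\sum_i\langle T_iY,YT_i\rangle$. We also need the quantities
$$\nu_m(T)=\sup_{|a|=1}\Big\|\sum_{|w|=m}a_wT_w\Big\|=\sup_{\|\xi\|=\|\eta\|=1}\Big(\sum_{|w|=m}|\langle T_w\xi,\eta\rangle|^2\Big)^{1/2},$$
in which the coefficients $a_w$ are complex.

Let $\mathcal F_d$ be the Hilbert space with orthonormal basis $\{|w\rangle\}$ indexed by all words, and let $\ell_i|w\rangle=|iw\rangle$. We realize the semicircular family as $s_i=\ell_i+\ell_i^*$. Let $\Pi_\emptyset$ be the projection onto $\mathbb C|\emptyset\rangle$.

**Definition 2.2.** The *spiked family* $X^T$ associated with a tuple $T$ consists of the operators
$$X_i^T=s_i\otimes1+\Pi_\emptyset\otimes T_i\qquad\text{on }\mathcal F_d\otimes K.$$

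The construction respects direct sums, and $X^0$ is a multiple of $s$.

The *Wick polynomials* are defined by $U_\emptyset=1$, $U_i=X_i$ and $U_{ijw}=X_iU_{jw}-\delta_{ij}U_w$. They form a basis of the polynomials and satisfy $U_w(s)|\emptyset\rangle=|w\rangle$. Therefore
$$P=\sum_wa_wU_w\quad\Longrightarrow\quad|a|\le\|P(s)\|.\tag{2.5}$$

### 2.3. Elementary kernels

Our examples are built on a hierarchy of short intervals. Fix $N\ge1$. For $k\ge1$, put $\varepsilon_N=1/k$ and $\varepsilon_j=\exp(-1/\varepsilon_{j+1})$ for $1\le j<N$. As $k\to\infty$, every $\varepsilon_j$ tends to zero, and for $j<N$ it does so faster than any power of $\varepsilon_{j+1}$. Set
$$E_j=[j,j+\varepsilon_j),\qquad\chi_j=\varepsilon_j^{-1/2}\mathbf 1_{E_j},\qquad\Lambda_j=B(\mathbf 1_{E_j}).$$
Thus $\Lambda_j$ is the projection onto the tensors of positive order whose first variable lies in $E_j$.

**Definition 2.3.** An *elementary kernel of level $j$* is a kernel $c\,g\otimes\mathbf 1_{E_j}\otimes g'$, where $c\in\mathbb C$ does not depend on $k$, and $g,g'$ are possibly empty tensor products of functions of one variable. Each of these functions is either some $\chi_{j'}$ with $j'>j$, or a real bounded unit vector of $L^2([0,1))$ that does not depend on $k$. The *leading part* of this kernel is the operator $c\,\ell(g)\Lambda_j\ell(g'^*)^*$.

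## 3. Proofs of the main results

### 3.1. Proof of Theorem 1.2

We may assume that $n_2\ge2$. Let $M=M_{2D}$ be the integer of Proposition 4.2, and fix $N>M$.

*Step 1: a tuple whose small compressions stay at or below the threshold.* Let $\mathsf m_{ab}$ be the matrix units of $\mathbb C^N$, and put $S_j=\mathsf m_{j+1,j}+\mathsf m_{j,j+1}$. Set $R_i=0$ for $i\ge3$, and
$$(R_1,R_2)=\begin{cases}(\mathsf m_{11},\ S_1+\dots+S_{N-1})&\text{if }n_1=1,\\ (S_1,\ S_2+\dots+S_{N-1})&\text{if }n_1\ge2.\end{cases}$$
The algebra generated by $R$ contains $\mathsf m_{11}$. In the second case this follows from $R_2R_1=\mathsf m_{31}$. Since the first basis vector is cyclic, $R$ is irreducible.

We claim that $\rho_M(R)<\|R\|_{OH}$. Otherwise, by compactness, $\|R^V\|_{OH}=\|R\|_{OH}$ for some $V$ with $\dim V\le M$. Proposition 4.1(i) then gives a nonzero $H\ge0$, supported in $V$, with
$$\langle\Phi_RH,H\rangle=\|\Phi_R\|\,\|H\|_{S_2}^2.$$
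This forces $\Phi_RH=\|\Phi_R\|H$, and so $R_iHR_i\le\|\Phi_R\|H$ for each $i$. The range of $H$ is then invariant under $R$. This is impossible, since its dimension lies between $1$ and $M<N$.

Consequently, the tuple $T=\gamma R$ with $\gamma=1/\rho_M(R)$ satisfies
$$\rho_M(T)=1<\|T\|_{OH}.\tag{3.1}$$

*Step 2: the kernels.* We obtain a kernel $h_k^{(i)}$ of order $n_i$ from $R_i$ by replacing $\mathsf m_{11}$ with $\gamma\mathbf 1_{E_1}$, and each $S_j$ with
$$\gamma\big(g_j\otimes\mathbf 1_{E_j}+\mathbf 1_{E_j}\otimes g_j^*\big),\qquad g_j=\chi_{j+1}\otimes\mathbf 1_{[0,1)}^{\otimes(n_i-2)}.$$
Each $S_j$ occurs in exactly one $R_i$, so $g_j$ is well defined. Let $\mathbf F$ be the tamed fourth moment sequence that Proposition 4.5 builds from these kernels. Its tuple $T_k$ of leading parts is obtained from $T$ by replacing $\mathsf m_{11}$ with $\Lambda_1$ and $S_j$ with $W_j+W_j^*$, where $W_j=\ell(g_j)\Lambda_j$.

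The operator $W_j$ maps $\Lambda_j\mathcal F$ isometrically into $\Lambda_{j+1}\mathcal F$. Put $K_1=\Lambda_1\mathcal F$ and $K_a=\Lambda_a\mathcal F\ominus W_{a-1}\mathcal F$ for $a\ge2$. These spaces are nonzero, as $\chi_a\in K_a$. The subspaces
$$W_{j-1}\cdots W_aK_a,\qquad1\le a\le j\le N,$$
form an orthogonal decomposition of $\bigoplus_j\Lambda_j\mathcal F$, and $T_k$ vanishes on the orthogonal complement of this space. For fixed $a$, the tuple $T_k$ acts on the sum of these subspaces over $j$ as a multiple of $T^{[a]}$, the compression of $T$ to the coordinates $a,\dots,N$. Proposition 4.5 thus yields, for every $P$,
$$\lim_k\|P(F_k)\|=\max\Big\{\|P(s)\|,\ \max_{1\le a\le N}\big\|P\big(X^{T^{[a]}}\big)\big\|\Big\}.\tag{3.2}$$

*Step 3: low degrees.* We have $\rho_M(T^{[a]})\le\rho_M(T)=1$. By Proposition 4.2(i) and (3.2), norms converge up to degree $2D$.

Let $P$ be self-adjoint of degree at most $D$, and let $C$ bound $\|P(s)\|$ and all $\|P(F_k)\|$. For $\lambda\in[-C,C]$,
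$$\big\|4C^2-(P(F_k)-\lambda)^2\big\|=4C^2-\operatorname{dist}\big(\lambda,\operatorname{spec}P(F_k)\big)^2,$$
and likewise for $s$. Hence the distance functions converge pointwise on $[-C,C]$. Being $1$-Lipschitz, they converge uniformly. This gives Hausdorff convergence of the spectra and proves (i).

*Step 4: high degrees.* Since $\rho_N(T)=\|T\|_{OH}$, Proposition 4.1(ii) and (3.1) give
$$\nu_m(T)\ge N^{-1/2}\|T\|_{OH}^m>m+1$$
for large even $m$. Proposition 4.2(ii) then provides a polynomial with $\|P(X^T)\|>\|P(s)\|$. As $T^{[1]}=T$, assertion (ii) follows from (3.2). ∎

### 3.2. Proof of Theorem 1.3

Write $B_k^{(i)}=B(f_k^{(i)})$. By (2.1) and (2.2), the differences $F_k^{(i)}-B_k^{(i)}$ are bounded in norm. If some sequence $\|B_k^{(i)}\|$ is unbounded, then $\Theta_m(\mathbf F)=\infty$ for all $m\ge1$, and $\rho(\mathbf F)=\infty$ by (2.4). The theorem holds in that case, so we assume that $B_k$ is bounded.

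*Step 1: reduction to a spiked family.* The Gram matrix $G_k$ of the kernels is real and tends to the identity. For large $k$, the kernels $e_k^{(i)}=\sum_jG_k^{-1/2}(i,j)f_k^{(j)}$ are orthonormal, and $\|e_k^{(i)}-f_k^{(i)}\|_2\to0$. Because the orders are equal, the operators $L_k^{(i)}=\ell(e_k^{(i)})$ satisfy $L_k^{(i)*}L_k^{(j)}=\delta_{ij}$. Put
$$Q_k=1-\sum_jL_k^{(j)}L_k^{(j)*},\qquad T_k^{(i)}=Q_kB_k^{(i)}Q_k.$$
By hypothesis $\kappa(f_k^{(i)})\to0$, so (2.3) gives $\|B_k^{(i)}L_k^{(j)}\|\to0$. Consequently,
$$\|B_k^{(i)}-T_k^{(i)}\|\le2\|B_k^{(i)}(1-Q_k)\|\to0.$$
In particular, $B_k$ may be replaced with $T_k$ in the definition of $\rho(\mathbf F)$. Using (2.1) and (2.3) again, we get
$$\big\|F_k^{(i)}-\big(L_k^{(i)}+L_k^{(i)*}+T_k^{(i)}\big)\big\|\to0.$$
All these operators are uniformly bounded. Proposition 4.4 therefore shows that $F_k$ converges to $s$ in distribution and that, for every $P$,
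$$\|P(F_k)\|-\|P(X^{T_k})\|\to0,\qquad\|P(X^{T_k})\|\ge\|P(s)\|.\tag{3.3}$$

*Step 2: the growth rate.* Proposition 4.2(i) and (3.3) give $\Theta_m(\mathbf F)\le\max\{1,\rho(\mathbf F)\}^m$. In the other direction, we claim that
$$\limsup_k\nu_m(T_k)\le(m+1)\,\Theta_m(\mathbf F).\tag{3.4}$$
Choose unit coefficient vectors attaining $\nu_m(T_k)$. Pass to a subsequence that realizes the upper limit and along which these vectors converge to some $a$. Then (3.4) follows from Proposition 4.2(ii) and (3.3), applied to $P=\sum_{|w|=m}a_wU_w$.

Combining (3.4) with Proposition 4.1(ii), we find that for every $M$ and every even $m$,
$$\Big(\limsup_k\rho_M(T_k)\Big)^m\le\sqrt M\,(m+1)\,\Theta_m(\mathbf F).$$
The sequence $\Theta_m(\mathbf F)$ is nondecreasing and at least one. Hence $\Theta_m(\mathbf F)^{1/m}\to\max\{1,\rho(\mathbf F)\}$.

*Step 3: the criterion.* If $\rho(\mathbf F)\le1$, then $\Theta_m(\mathbf F)=1$ for all $m$, and Step 1 gives strong convergence. Conversely, strong convergence gives $\Theta_m(\mathbf F)=1$ for all $m$, and so $\rho(\mathbf F)\le1$. For $d=1$, every term of (2.4) equals $\|T_1\|$. ∎

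### 3.3. Proof of Corollary 1.4

Strong convergence clearly passes to linear combinations. Conversely, suppose that $\sum_ia_iF_k^{(i)}$ converges strongly for every unit vector $a\in\mathbb R^d$. The case $d=1$ of Theorem 1.3 gives $\limsup_k\|\sum_ia_iB_k^{(i)}\|\le1$. Thus $B_k$ is bounded and, by compactness of the sphere, $\limsup_k\rho_1(B_k)\le1$.

In order one, the $B_k^{(i)}$ are multiplication operators in the first variable, so they commute. The two ends of (2.4) then coincide. Hence $\rho(\mathbf F)\le1$, and $F_k$ converges strongly.

For the example, apply Proposition 4.5 with $N=1$ and $h_k^{(i)}=\mathbf 1_{E_1}$ for all $i$. Then $\|B_k^{(i)}\|\to\|\Lambda_1\|=1$, so each component converges strongly. The tuple $T_k$ is a direct sum of copies of the scalar tuples $0$ and $(1,\dots,1)$. For the latter, $\sum_iX_i^T=\sum_is_i+d\,\Pi_\emptyset$ has the eigenvector $\sum_wd^{-|w|}|w\rangle$, with eigenvalue $d+1$. A positive rank-one perturbation of an operator of norm $2\sqrt d$ has at most one spectral point outside $[-2\sqrt d,2\sqrt d]$. The norm is therefore $d+1$. ∎

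### 3.4. Proof of Theorem 1.5

*Step 1: every tuple of matrices can be realized.* Let $T$ be a tuple of Hermitian $q\times q$ matrices. Take $N=1$ in Section 2.3, and write $n=2r+1$ or $n=2r+2$ with $r\ge1$. Choose real bounded orthonormal functions $\phi_1,\dots,\phi_{2q}$ on $[0,1)$, and put $g_a=\phi_a^{\otimes r}$ and $g'_a=\phi_{q+a}^{\otimes(r+1)}$ for $a\le q$. Define
$$h_k^{(i)}=\begin{cases}\sum_{a,b}T_i(a,b)\,g_a\otimes\mathbf 1_{E_1}\otimes g_b&\text{if $n$ is odd},\\[2pt] \sum_{a,b}T_i(a,b)\,\big(g_a\otimes\mathbf 1_{E_1}\otimes g'_b+g'_a\otimes\mathbf 1_{E_1}\otimes g_b\big)&\text{if $n$ is even}.\end{cases}$$
Let $\mathbf F^T$ be the tamed sequence given by Proposition 4.5.

The partial isometries $\ell(g_a)\Lambda_1$ and $\ell(g'_a)\Lambda_1$ have a common initial space and mutually orthogonal ranges. The tuple of leading parts is therefore a direct sum of copies of $0$, of $T$ and, for even $n$, of $-T$. None of $\rho_M$, $\nu_m$ and $\|\cdot\|_{OH}$ changes when $T$ is replaced with $-T$. Propositions 4.1, 4.2 and 4.5 now give three facts.

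(a) $\Theta(\mathbf F^T)=\max\{1,\|T\|_{OH}\}$.

(b) If $\rho_{M_D}(T)\le1$, then norms converge up to degree $D$.

(c) $\|\sum_ia_iB_k^{(i)}\|\to\|\sum_ia_iT_i\|$ for every $a\in\mathbb R^d$.

*Step 2: proof of (i).* If the components converge strongly, then $\limsup_k\|B_k^{(i)}\|\le1$ for each $i$. By (2.4), $\rho(\mathbf F)\le\sqrt d$.

For equality, let $T_1,\dots,T_d$ be anticommuting Hermitian unitary matrices. Then $\|\sum_ia_iT_i\|=|a|$ for real $a$. By (c) and the case $d=1$ of Theorem 1.3, all real linear combinations converge strongly. On the other hand, $\Phi_T(1)=d\cdot1$, so $\|T\|_{OH}=\sqrt d$, and (a) applies.

*Step 3: the lower bound in (ii).* Let $u=(u_1,\dots,u_d)$ be the generators of the free product of $d$ copies of $\mathbb Z/2\mathbb Z$, in the regular representation. Fell's absorption principle and Kesten's formula [18] give
$$\|u\|_{OH}^2=\Big\|\sum_iu_i\Big\|=2\sqrt{d-1}.$$
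By the theorem of Collins and Male [11], there are tuples $u^{(q)}$ of Hermitian unitary matrices with $\|P(u^{(q)})\|\to\|P(u)\|$ for every $P$ as $q\to\infty$. Indeed, independent Haar unitary conjugates of $\operatorname{diag}(1,-1,\dots,1,-1)$ have this property almost surely.

By compactness, $\nu_m(u^{(q)})\to\nu_m(u)$ for each $m$. Both inequalities of Proposition 4.1(ii) then give, for even $m$,
$$\limsup_q\rho_M\big(u^{(q)}\big)\le M^{1/(2m)}\|u\|_{OH}.$$
Letting $m\to\infty$ removes the factor $M^{1/(2m)}$.

Fix $D$ and $0<\gamma<1/\|u\|_{OH}$. For large $q$, the tuple $T=\gamma u^{(q)}$ satisfies $\rho_{M_D}(T)\le1$, whereas $\Phi_T(1)=\gamma^2d\cdot1$. By (a) and (b), $\theta_D^2\ge\gamma^2d$. Letting $\gamma$ increase to $1/\|u\|_{OH}$ gives $\theta_D^2\ge d/(2\sqrt{d-1})$.

*Step 4: the upper bound in (ii).* Suppose that norms converge up to degree $D\ge2$, and let $m\le D$ be even and positive. Then $B_k$ is bounded, and (3.4) gives $\limsup_k\nu_m(T_k)\le m+1$. Proposition 4.3 and Theorem 1.3 yield, for every $J\ge2$,
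$$\theta_D\le\frac J{J-1}\,\big(d^J(m+1)\big)^{1/m}\sqrt{\frac{1+\sqrt d}2}.$$
The sequence $\theta_D$ is nonincreasing. It remains to let $D$ and $m$ tend to infinity, and then $J$. ∎

## 4. Auxiliary results

The first assertion below is the Perron–Frobenius theorem for positive maps [13], in a case where the proof is short.

**Proposition 4.1.** *Let $T$ be a tuple.*

*(i) If $0<\dim V<\infty$, there is $H\ge0$, supported in $V$, with $\operatorname{Tr}H=1$ and $\Phi_{T^V}H=\|T^V\|_{OH}^2H$.*

*(ii) For every $m$, one has $\nu_m(T)\le\|T\|_{OH}^m$. For every $M$ and every even $m$, one has $\rho_M(T)^m\le\sqrt M\,\nu_m(T)$.*

*Proof.* (i) The map $\Phi=\Phi_{T^V}$ acts on $S_2(V)$ and commutes with taking adjoints. It therefore has a self-adjoint unit eigenvector $Y=Y_+-Y_-$ whose eigenvalue has modulus $\|\Phi\|$. Since $\langle\Phi Z,Z'\rangle\ge0$ for positive $Z$ and $Z'$,
$$\|\Phi\|=|\langle\Phi Y,Y\rangle|\le\langle\Phi|Y|,|Y|\rangle.$$
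Thus $|Y|$ maximizes the Rayleigh quotient, and we take $H$ proportional to $|Y|$.

(ii) We have $\Phi_T^m(Y)=\sum_{|w|=m}T_wYT_w^*$. For rank-one operators, this gives
$$\big\langle\Phi_T^m(\xi\eta^*),\,\xi'\eta'^*\big\rangle=\sum_{|w|=m}\langle T_w\xi,\xi'\rangle\,\overline{\langle T_w\eta,\eta'\rangle}.$$
Taking $\eta=\xi$ and $\eta'=\xi'$ proves the first inequality.

For arbitrary unit vectors, the right-hand side has modulus at most $\nu_m(T)^2$. The singular value decomposition then gives $|\langle\Phi_T^mY,Y\rangle|\le\|Y\|_{S_1}^2\nu_m(T)^2$. Let $\dim V\le M$ and take $Y$ as in (i), so that $\|Y\|_{S_1}^2\le M$. For even $m$, Jensen's inequality yields
$$\|T^V\|_{OH}^{2m}=|\langle\Phi_TY,Y\rangle|^m\le\langle\Phi_T^mY,Y\rangle\le M\nu_m(T)^2.\qquad∎$$

**Proposition 4.2.** *Let $T$ be a tuple, let $m\ge1$, and put $M_m=(1+d+\dots+d^m)^2$.*

*(i) If $\deg P\le m$, then $\|P(X^T)\|\le\max\{1,\rho_{M_m}(T)\}^m\,\|P(s)\|$.*

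*(ii) If $P=\sum_{|w|=m}a_wU_w$, then $\|P(X^T)\|\ge\|\sum_wa_wT_w\|$ and $\|P(s)\|\le(m+1)|a|$.*

*Proof.* Put $L_i=\ell_i\otimes1$ and $\hat T_i=\Pi_\emptyset\otimes T_i$, so that $L_i^*L_j=\delta_{ij}$ and $\hat T_iL_j=L_j^*\hat T_i=0$. For $u=i_1\cdots i_r$, write $L_u^\dagger=L_{i_1}^*\cdots L_{i_r}^*$. We claim that
$$U_w(X^T)=\sum_{w=uvu'}L_u\hat T_vL_{u'}^\dagger,\tag{4.1}$$
where the sum runs over all decompositions of $w$ into three possibly empty words.

This is clear for $|w|\le1$. Assume it for $w=jw'$ and for $w'$, and multiply the sum for $w$ on the left by $L_i+\hat T_i+L_i^*$.

- The operator $L_i$ produces the terms for $iw$ with $u\ne\emptyset$.
- The operator $\hat T_i$ produces those with $u=\emptyset$ and $v\ne\emptyset$.
- The operator $L_i^*$ produces the remaining term $L_{iw}^\dagger$, together with $\delta_{ij}U_{w'}(X^T)$.

The Wick recursion now proves (4.1).

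Let $P=\sum_{|w|\le m}a_wU_w$, and group the terms of $P(X^T)$ according to the lengths $(|u|,|v|,|u'|)$. There are at most $(m+1)^3$ groups. Each has the form
$$\sum_{u,u'}L_uZ_{uu'}L_{u'}^\dagger,\qquad Z_{uu'}=\sum_{|v|=\beta}a_{uvu'}\hat T_v.$$
The $L_u$ of a given length are isometries with orthogonal ranges. The norm of the group is therefore that of the operator matrix $(Z_{uu'})$, which is at most
$$\Big(\sum_{u,u'}\|Z_{uu'}\|^2\Big)^{1/2}\le\nu_\beta(T)\,|a|.\tag{4.2}$$

Put $\theta=\max\{1,\|T\|_{OH}\}$. By (4.2), Proposition 4.1(ii) and (2.5),
$$\|P(X^T)\|\le(m+1)^3\theta^m\|P(s)\|.$$
Apply this to $(P^*P)^r$, which has degree at most $2rm$. Taking $2r$-th roots and letting $r\to\infty$ gives
$$\|P(X^T)\|\le\max\{1,\|T\|_{OH}\}^m\,\|P(s)\|.\tag{4.3}$$

To pass to compressions, fix a vector $\zeta=\sum_w|w\rangle\otimes\zeta_w$. Let $V$ be the span of the vectors $T_v\zeta_w$ with $|v|,|w|\le m$. Then $\dim V\le M_m$, and $T_v\zeta_w=T_v^V\zeta_w$ for these $v$ and $w$. For $v\ne\emptyset$ we have $\hat T_vL_{u'}^\dagger\zeta=|\emptyset\rangle\otimes T_v\zeta_w$, where $w$ is the reversal of $u'$. Hence (4.1) shows that $P(X^T)\zeta=P(X^{T^V})\zeta$. Applying (4.3) to $T^V$ proves (i).

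For (ii), compress (4.1) to $|\emptyset\rangle\otimes K$. Only the term with $u=u'=\emptyset$ survives, which gives the first inequality. When $T=0$, only the $m+1$ groups with $\beta=0$ remain, and (4.2) gives the second. ∎

**Proposition 4.3.** *Let $d\ge2$ and let $T$ be a tuple. For all integers $M\ge1$ and $J\ge2$, and every even $m\ge2$,*
$$\rho_M(T)\le\frac J{J-1}\,\big(d^J\nu_m(T)\big)^{1/m}\sqrt{\frac{1+\sqrt d}2}.$$

*Proof.* Let $V$ be finite-dimensional with $r=\|T^V\|_{OH}>0$, and take $H$ from Proposition 4.1(i). Let $y=\sum_is_i\otimes T_i$ act on $\mathcal F_d\otimes S_2(K)$, with $T_i$ acting by left multiplication. The vectors
$$\zeta_j=r^{-j}\sum_{|w|=j}|w\rangle\otimes T_w^VH^{1/2},\qquad j\ge0,$$
are orthonormal, because $\operatorname{Tr}\Phi_{T^V}^j(H)=r^{2j}$. The operators $T_w^VH^{1/2}$ have range in $V$, so $\langle y\zeta_j,\zeta_{j+1}\rangle=r$. Also, $\langle y\zeta_j,\zeta_{j'}\rangle=0$ unless $|j-j'|=1$. Put $\zeta=J^{-1/2}\sum_{j<J}\zeta_j$. By Jensen's inequality,
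$$\langle y^m\zeta,\zeta\rangle\ge\langle y\zeta,\zeta\rangle^m=\big(2r(1-1/J)\big)^m.$$

On the other hand, write $\zeta=\sum_{|u|<J}|u\rangle\otimes Z_u$, a sum of at most $d^J$ terms. Then
$$\langle y^m\zeta,\zeta\rangle=\sum_{u,u'}\Big\langle\sum_{|w|=m}\langle u'|s_w|u\rangle\,T_wZ_u,\ Z_{u'}\Big\rangle\le\nu_m(s)\nu_m(T)\Big(\sum_u\|Z_u\|_{S_2}\Big)^2\le d^J\|s\|_{OH}^m\,\nu_m(T).$$
Finally, the relations $\ell_i^*\ell_j=\delta_{ij}$ give
$$\|s\|_{OH}^2\le2\Big\|\sum_i\ell_i\otimes\ell_i\Big\|+2\Big\|\sum_i\ell_i\otimes\ell_i^*\Big\|=2\sqrt d+2.$$
These three estimates give the stated bound for $r$, and hence for $\rho_M(T)$. ∎

The next statement is a Wold decomposition.

**Proposition 4.4.** *Let $e^{(1)},\dots,e^{(d)}$ be kernels of positive orders, and suppose that the operators $L_i=\ell(e^{(i)})$ satisfy $L_i^*L_j=\delta_{ij}$. Let $T$ be a tuple on $\mathcal F$ with $T_iL_j=0$ and $T_i\Omega=0$ for all $i,j$. Put $Y_i=L_i+L_i^*+T_i$. Then, for every polynomial $P$,*
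$$\langle P(Y)\Omega,\Omega\rangle=\varphi(P(s)),\qquad\|P(Y)\|=\|P(X^T)\|\ge\|P(s)\|.$$

*Proof.* Let $K=\bigcap_j\ker L_j^*$, so that $T=T|_K\oplus0$. The map $|w\rangle\otimes\xi\mapsto L_w\xi$ is an isometry from $\mathcal F_d\otimes K$ into $\mathcal F$. The orthogonal complement of $\bigoplus_{|w|<m}L_wK$ is $\bigoplus_{|w|=m}L_w\mathcal F$, which involves only tensors of order at least $m$. The isometry is therefore onto. It carries $X^{T|_K}$ to $Y$.

Since $\Omega\in K$ and $T_i\Omega=0$, the subspace $\mathcal F_d\otimes\Omega$ reduces $X^{T|_K}$, which acts there as $s$. This gives the moments and the inequality. Finally, $X^T$ differs from $X^{T|_K}$ only by further copies of $s$. ∎

**Proposition 4.5.** *For each $i$, let $h_k^{(i)}$ be the sum of a fixed finite list of elementary kernels of order $n_i$, the list being stable under adjoints. Let $T_k^{(i)}$ be the sum of their leading parts. Choose disjoint unit intervals $J_{i,a}\subset[N+1,\infty)$, and put*
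$$e_k^{(i)}=\frac1{\sqrt k}\sum_{a=1}^k\mathbf 1_{J_{i,a}}^{\otimes n_i},\qquad f_k^{(i)}=e_k^{(i)}+h_k^{(i)}.$$
*These kernels define a tamed fourth moment sequence. Moreover, $\|B(f_k^{(i)})-T_k^{(i)}\|\to0$, and $\|P(F_k)\|-\|P(X^{T_k})\|\to0$ for every $P$.*

*Proof.* Let $h=c\,g\otimes\mathbf 1_{E_j}\otimes g'$ be elementary. Since $\|h\|_2=|c|\varepsilon_j^{1/2}$, all the terms of (2.1) for $h$ other than $B(h)$ tend to zero in norm. The operator $B_p(h)$ in which $t$ is the variable of $\mathbf 1_{E_j}$ is exactly the leading part of $h$. If instead $t$ is the variable of another factor $\phi$, then (2.2) gives
$$\|B_p(h)\|\le|c|\,\varepsilon_j^{1/2}\|\phi\|_\infty\to0.$$

For $e=e_k^{(i)}$, we have $\|e_{[p]}\|=k^{-1/2}$ when $1\le p<n_i$, and $\|e_{[p,t]}\|\le k^{-1/2}$ when $1\le p\le n_i$. It follows that $\|B(f_k^{(i)})-T_k^{(i)}\|\to0$ and that
$$\big\|F_k^{(i)}-\big(\ell(e_k^{(i)})+\ell(e_k^{(i)})^*+T_k^{(i)}\big)\big\|\to0.$$

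The operators $T_k^{(i)}$ are self-adjoint and uniformly bounded. They annihilate $\Omega$ and every tensor whose first variable lies in $[N+1,\infty)$. The $\ell(e_k^{(i)})$ are isometries with orthogonal ranges, since the intervals $J_{i,a}$ are disjoint. Proposition 4.4 thus gives the assertion on norms. It also gives convergence of all joint moments, so $\mathbf F$ is a fourth moment sequence.

It remains to check tameness. Bound $|f_k^{(i)}|$ by $e_k^{(i)}$ plus the moduli of the elementary kernels, and expand a given partition integral. Each of the finitely many terms factorizes over the connected components formed by the factors that the partition links. There are three kinds of components.

- A component containing both $e_k^{(i)}$ and an elementary kernel contributes zero, because their variables range over disjoint sets.
- A component made of $q$ copies of $e_k^{(i)}$ has $q\ge2$, by the restrictions on the partition. It contributes $k^{1-q/2}\le1$.
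- In a component made of elementary kernels, let $j$ be the lowest level. All variables lie in $[0,N+1)$, and at least one lies in $E_j$. The integrand is at most $C\varepsilon_{j+1}^{-C}$, where $C$ does not depend on $k$ and $\varepsilon_{N+1}=1$ by convention. The contribution is $O(\varepsilon_j\varepsilon_{j+1}^{-C})$, which tends to zero.

Every partition integral is therefore bounded in $k$. ∎
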